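# EXACT ASYMPTOTIC ERROR AND OPTIMAL WEIGHTS FOR GENERALIZED LEAST SQUARES ESTIMATION FROM PANEL COUNTS

Claude

*Autonomous unpublished manuscript*

*Abstract:* This paper studies the monotone generalized least squares estimator of Hu, Lagakos and Lockhart (2009) for the mean function of a counting process, with visit times independent of the process. We assume a finite second moment for the process, and moment bounds on the number of visits and the eigenvalues of the weight matrix. The $L_2$ error is then $O_p(n^{-1/3})$. If, in addition, pairs of visit times satisfy an absolute continuity condition, $n^{2/3}$ times the squared error converges in probability to an explicit constant. The mean function need not be smooth, and the visit times need not be separated or have a density. Under moment bounds on the number of visits, we find the infimum of the constant over the weights and show that estimated weights come arbitrarily close to it. We also show that the published conditions for consistency are not sufficient, and correct them.

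*Key words and phrases:* Chernoff distribution, isotonic regression, optimal weight, periodic observations, rate of convergence.

## 1. Introduction

Let $N(t)$ count the events experienced by a subject up to time $t$, and suppose that it is recorded only at finitely many visits. We are concerned with the accuracy of nonparametric estimators of $\Lambda_0(t)=\mathrm E\{N(t)\}$ based on $n$ such subjects.

Sun and Kalbfleisch (1995) estimate $\Lambda_0$ by isotonic regression, and Wellner and Zhang (2000) prove the consistency of two estimators based on Poisson likelihoods. Wellner and Zhang (2007) bound the $L_2$ errors of these two by $O_p(n^{-1/3})$. They assume a bounded number of visits, an exponential moment for $N$, and a positive probability of a visit at the end of follow-up. For the full likelihood they also assume separated visits and a differentiable mean.

Hu, Lagakos and Lockhart (2009), hereafter HLL, introduce a class of monotone generalized least squares estimators indexed by a weight matrix. Their main theorem asserts strong consistency in an $L_2$ metric $d$. They remark that further conditions would give the rate $n^{1/3}$, and leave the optimal weight as an open problem. Weights cannot be compared through consistency or a rate bound; the leading constant of the error is needed.

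Such constants are known for ordinary isotonic estimators of smooth, strictly monotone functions (Groeneboom (1985), Durot (2007)). For an arbitrary monotone regression function, Zhang (2002) gives risk bounds that are optimal up to constant factors. A nondiagonal weight brings a further difficulty, since it couples the values of the estimator at distant times. Groeneboom (1996) controls the analogous off-diagonal terms for the likelihood estimator under interval censoring with two separated visits. Groeneboom (2025) outlines a pointwise limit theorem for a least squares estimator with two visits and smooth densities, with those terms left to be bounded.

This paper determines the order and the leading constant of the error of the HLL estimator in the metric $d$, over the whole follow-up period. Under moment conditions on the process, the number of visits and the weight (Conditions I and II below), the error is $O_p(n^{-1/3})$, and we characterize when this order is exact. Under an absolute continuity condition on pairs of visits (Condition III), $n^{2/3}d^2$ converges in probability to an explicit constant. No smoothness of $\Lambda_0$ or of the visit distribution is used. Minimizing the constant answers the question of the optimal weight, within the class given by Condition II.

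Section 2 states the main results, and Section 3 introduces the approximation on which they rest. Section 4 compares weight functions. Section 5 gives two examples, the first of which shows that the consistency theorem of HLL needs a correction. Section 6 has some closing remarks, and proofs are in the Appendix.

## 2. The Error of the Generalized Least Squares Monotonic Estimator

A subject is seen at times $0<T_1<\dots<T_K\le\tau$, where $K$ may be zero and $0<m=\mathrm EK<\infty$. Write $\mathbf T=(T_1,\dots,T_K)'$, and assume that $(K,\mathbf T)$ is independent of $N(\cdot)$. For a function $f$, let $\mathbf f=(f(T_1),\dots,f(T_K))'$. A weight $w$ assigns to $(K,\mathbf T)$ a symmetric positive definite $K\times K$ matrix $\mathbf W=(w_{jl})$. We write $\mathbb P_n$ for the average over $n$ i.i.d. subjects, and $P$ for expectation over a new subject with any estimated function held fixed.

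Let $\mathcal F$ be the class of nonnegative nondecreasing functions on $[0,\tau]$. Let $\mathcal F_n$ consist of the right-continuous step functions in $\mathcal F$ that vanish before the first observed time and jump only at observed times. The estimator, in the version computed by HLL, is

$$\hat\Lambda_n=\hat\Lambda_n(\cdot\,;w)=\operatorname*{argmin}_{\Lambda\in\mathcal F_n}\ \mathbb P_n(\mathbf N-\boldsymbol\Lambda)'\mathbf W(\mathbf N-\boldsymbol\Lambda).\tag{2.1}$$

It is unique, and it also minimizes the criterion over $\mathcal F$. Put

$$\mu(B)=\mathrm E\sum_j1(T_j\in B),\qquad \mu_2(B)=\mathrm E\sum_{j\ne l}1\{(T_j,T_l)\in B\},\qquad d(\Lambda,\Lambda_0)^2=\int(\Lambda-\Lambda_0)^2d\mu .$$

For random variables $V_1,\dots,V_K$ attached to the visits, let $\langle V_j\rangle(t)$ be the density of $B\mapsto\mathrm E\sum_jV_j1(T_j\in B)$ with respect to $\mu$. This is the mean of $V_j$ given that a visit, with index $j$, takes place at $t$. We write $\langle V\rangle$ when $V_j=V$ for all $j$. Statements about these densities hold $\mu$-almost everywhere.

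*Condition I:* $\mathrm E\{N(\tau)^2\}<\infty$.

*Condition II:* The eigenvalues of $\mathbf W$ lie in $[\kappa,\omega]$, where $\kappa$ and $\omega$ are positive functions of $(K,\mathbf T)$, $\mathrm E(K\omega)^p<\infty$ for some $p>3$, and $\langle K^2\omega^2\rangle$ and $\langle1/\kappa\rangle$ are bounded.

*Condition III:* $\mu_2$ is absolutely continuous with respect to $\mu\otimes\mu$.

Condition III holds if $\mathbf T$ has a density given $K$, or if the visit times take countably many values. It also holds if $T_K=\tau$ and the earlier times have a density given $K$. It allows visits to be arbitrarily close together.

Let $\Sigma=\mathrm{Cov}(\mathbf N\mid K,\mathbf T)$, and define

$$a(t)=\langle w_{jj}\rangle(t),\qquad b(t)=\langle(\mathbf W\Sigma\mathbf W)_{jj}\rangle(t).$$

Let $G(t)=\mu([0,t])$, $Q(u)=\inf\{t:G(t)\ge u\}$ for $0<u<m$, and $\varphi=\Lambda_0\circ Q$. Since $\varphi$ is monotone, it is differentiable almost everywhere. Let $Z$ be the minimizer of $\mathbb B(z)+z^2$, where $\mathbb B$ is standard two-sided Brownian motion; $\mathrm EZ^2\approx0.2636$ (Groeneboom and Wellner (2001)). Set

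$$\sigma(u)=\Big\{\frac{4\varphi'(u)\,b(Q(u))}{a(Q(u))^2}\Big\}^{1/3},\qquad \Theta(w)=\mathrm EZ^2\int_0^m\sigma(u)^2\,du.\tag{2.2}$$

Under Conditions I and II, $b/a^2$ is bounded and $\int\varphi'\le\Lambda_0(\tau)$, so $\Theta(w)<\infty$. When $\mu$ has a Lebesgue density $g$, (2.2) becomes

$$\Theta(w)=\mathrm EZ^2\int_0^\tau\Big\{\frac{4\Lambda_0'(t)\,b(t)}{a(t)^2}\Big\}^{2/3}g(t)^{1/3}\,dt .$$

**Theorem 1.** *Assume Conditions I and II. Then $d(\hat\Lambda_n,\Lambda_0)=O_p(n^{-1/3})$. If $\Theta(w)=0$, then $d(\hat\Lambda_n,\Lambda_0)=o_p(n^{-1/3})$. If $\Theta(w)>0$, the order is exact: $1/d(\hat\Lambda_n,\Lambda_0)=O_p(n^{1/3})$.*

**Theorem 2.** *Assume Conditions I–III. Then, in probability,*

$$n^{2/3}\,d(\hat\Lambda_n,\Lambda_0)^2\to\Theta(w).\tag{2.3}$$

*More generally, for every continuous $\psi$ such that $|\psi(x)|/(1+x^2)$ is bounded,*

$$\int\psi\big(n^{1/3}\{\hat\Lambda_n(t)-\Lambda_0(t)\}\big)\,d\mu(t)\to\int_0^m\mathrm E\,\psi(\sigma(u)Z)\,du\tag{2.4}$$

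*in probability. Condition III is not needed when $\mathbf W$ is diagonal.*

The proofs are in Appendix A. The function $\Lambda_0$ may have jumps, flat stretches and a singular part, and $\mu$ may have atoms and a singular part. Unlike Condition C of HLL, our conditions do not ask that $\mu(\{\tau\})>0$.

Condition II is not implied by Conditions A–C of HLL. Some strengthening is unavoidable, because Section 5.1 shows that those conditions do not ensure consistency. The following result, proved in Appendix C, is a corrected form of their theorem. It does not use Conditions I–III.

**Proposition 1.** *Suppose that $\mathrm EN(\tau)<\infty$, $\mathrm E\sum_{j,l}|w_{jl}|<\infty$ and $\mu(\{\tau\})>0$. Then $d(\hat\Lambda_n,\Lambda_0)\to0$ almost surely.*

Since $\sum|w_{jl}|\le K\operatorname{tr}\mathbf W$, it is enough to replace their assumption $\mathrm E\operatorname{tr}\mathbf W<\infty$ by $\mathrm E(K\operatorname{tr}\mathbf W)<\infty$. Second moments of $N$, strict monotonicity of $\Lambda_0$ and moments of $\mathbf W^{-1}$ can then be dropped.

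## 3. A Diagonal Approximation to $\hat\Lambda_n(\cdot\,;w)$

### 3.1. Preparation

Write $\mathbf W=\mathbf D+\mathbf R$, where $\mathbf D$ is the diagonal part of $\mathbf W$. Put

$$\boldsymbol\xi=\mathbf W(\mathbf N-\boldsymbol\Lambda_0),\qquad \mathbf Y=\boldsymbol\Lambda_0+\mathbf D^{-1}\boldsymbol\xi,\qquad \tilde\Lambda_n=\operatorname*{argmin}_{\Lambda\in\mathcal F_n}\ \mathbb P_n(\mathbf Y-\boldsymbol\Lambda)'\mathbf D(\mathbf Y-\boldsymbol\Lambda).$$

Thus $\tilde\Lambda_n$ is the positive part of an ordinary weighted isotonic regression. It results from one step of the iterative convex minorant algorithm started at $\Lambda_0$, and is the analogue of the "toy" estimators of Groeneboom and Wellner (1992) and Wellner and Zhang (2000). If $\mathbf W$ is diagonal, $\tilde\Lambda_n=\hat\Lambda_n$.

### 3.2. Comparison of the two estimators

Let $\hat f=\hat\Lambda_n-\Lambda_0$, $\tilde f=\tilde\Lambda_n-\Lambda_0$ and $h=\hat\Lambda_n-\tilde\Lambda_n$. The first-order conditions of the two convex problems, each tested at the solution of the other, are

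$$\mathbb P_n\mathbf h'(\mathbf W\hat{\mathbf f}-\boldsymbol\xi)\le0,\qquad \mathbb P_n\mathbf h'(\mathbf D\tilde{\mathbf f}-\boldsymbol\xi)\ge0 .$$

Subtracting removes the noise. With $\hat f=\tilde f+h$, the result can be written in two ways:

$$\mathbb P_n\mathbf h'\mathbf W\mathbf h\le-\mathbb P_n\mathbf h'\mathbf R\tilde{\mathbf f},\qquad \mathbb P_n\mathbf h'\mathbf D\mathbf h\le-\mathbb P_n\mathbf h'\mathbf R\hat{\mathbf f}.\tag{3.1}$$

These inequalities will show that the two errors have the same order. Under Condition III, $\mathbf R$ acts on average as an integral operator. The values of $n^{1/3}\tilde f$ at different times are asymptotically independent and symmetric, so the operator averages them out. This will give $d(\hat\Lambda_n,\tilde\Lambda_n)=o_p(n^{-1/3})$.

## 4. Choices of Weight Function

In this section we assume Conditions I and III, and that

$$\mathrm EK^p<\infty\ \text{ for some }p>3,\qquad\langle K^2\rangle\ \text{ is bounded}.\tag{4.1}$$

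Condition III and (4.1) hold for both observation schemes simulated by HLL: Poisson visits, and scheduled visits that may be missed. Under the second scheme $\varphi'=0$ almost everywhere, so $\Theta(w)=0$.

### 4.1. Observed sample mean and cumulative observed increment weights

The weight $\mathbf W=I$ gives the Sun–Kalbfleisch estimator. It satisfies Condition II, and $b/a^2=\mathrm{Var}\{N(t)\}$.

The increment weight is defined by $x'\mathbf Wx=\sum_j(x_j-x_{j-1})^2$ with $x_0=0$. It satisfies Condition II with $\omega=4$ and $\kappa=K^{-2}$. For a Poisson process, with $T_0=0$ and $T_{K+1}=T_K$,

$$a=1+\langle1(j<K)\rangle,\qquad b=\langle\Lambda_0(T_{j+1})-\Lambda_0(T_{j-1})\rangle .$$

The first weight pays for the variance accumulated since time zero, and the second only for the variance accumulated between neighboring visits. This agrees with the advantage of increment weights seen in the simulations of HLL.

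### 4.2. Generalized estimating equation weights

Let $q_j=1/\min\{x'\Sigma x:x_j=1\}\in(0,\infty]$, which is $(\Sigma^{-1})_{jj}$ when $\Sigma$ is nonsingular. Define

$$\iota(t)=\langle q_j\rangle(t),\qquad \Theta^*=\mathrm EZ^2\int_0^m\Big\{\frac{4\varphi'(u)}{\iota(Q(u))}\Big\}^{2/3}du,$$

with $1/\infty=0$. For $0<\delta<1$, let $w_\delta$ be the weight obtained by clipping the eigenvalues of $\Sigma$ to $[\delta,K/\delta]$ and inverting. It satisfies Condition II with $\kappa=\delta/K$ and $\omega=1/\delta$.

**Theorem 3.** *Assume Conditions I and III and (4.1). Every weight satisfying Condition II has $\Theta(w)\ge\Theta^*$, and $\Theta(w_\delta)\to\Theta^*$ as $\delta\downarrow0$. If $\Sigma$ is almost surely nonsingular and $\Sigma^{-1}$ satisfies Condition II, then this weight attains $\Theta^*$.*

The diagonal of $\Sigma^{-1}$ plays the same role in kernel smoothing of clustered data; see Wang (2003) and Chen, Fan and Jin (2008).

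The gain from weighting can be arbitrarily large. Let the visits form a homogeneous Poisson process, and let $N$ be a mixed Poisson process with linear mean and a mixing variable of finite variance. Taking for $x$ a difference of two adjacent unit vectors gives $q_j\ge c/(T_{j+1}-T_j)$ for $j<K$ and some $c>0$. Hence $\iota=\infty$ almost everywhere and $\Theta^*=0$. On the other hand, $\Sigma$ is nonsingular, so $\Theta(w)>0$ for each weight satisfying Condition II. No such weight is optimal, and $\Theta(w_\delta)/\Theta(w)\to0$ for each of them.

### 4.3. Estimated weights

Set aside $n_0$ subjects, where $n_0\to\infty$ and $n_0/n\to0$. From each, choose one visit and one pair of visits at random, when available. Use nearest neighbor regression, as in (K6) of Appendix D, to estimate $\mathrm EN(t)$ and $\mathrm EN(t)^2$ from the single visits, and $\mathrm EN(s)N(t)$, $s<t$, from the pairs. Substitution gives a symmetric estimate $\hat\Sigma$ of $\Sigma$ for every $(K,\mathbf T)$. Form $\hat w_\delta$ from $\hat\Sigma$ by clipping and inverting, and compute (2.1) from the remaining subjects.

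**Theorem 4.** *Assume Conditions I and III and (4.1), and fix $\delta\in(0,1)$. Then $n^{2/3}d(\hat\Lambda_n(\cdot\,;\hat w_\delta),\Lambda_0)^2\to\Theta(w_\delta)$ in probability.*

Thus a computable estimator comes arbitrarily close to $\Theta^*$, with no model for the covariance. It attains $\Theta^*$ if the eigenvalues of $\Sigma$ lie in $[\delta,K/\delta]$ almost surely. Theorems 3 and 4 are proved in Appendix B.

## 5. Two Examples

### 5.1. Inconsistency under the conditions of HLL

Conditions A–C of HLL require that $\Lambda_0$ be strictly increasing, that $N$ have finite variances, that $\mu(\{\tau\})>0$, and that $\mathbf N'\mathbf N$, $\operatorname{tr}\mathbf W$, $\operatorname{tr}\mathbf W^{-1}$ and $K^2$ have finite means. Let $N$ be a unit rate Poisson process and $\tau=2$. Take

$$\Pr(K=k)\propto k^{-7/2}\ \ (k\ge2),\qquad T_j=1+\frac{j-1}{K-1},\qquad \mathbf W=I+K\mathbf 1\mathbf 1' .$$

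Since $\operatorname{tr}\mathbf W=K+K^2$ and $\operatorname{tr}\mathbf W^{-1}\le K$, all the requirements are met.

Suppose that $d(\hat\Lambda_n,\Lambda_0)\to0$ in probability. Every rational in $[1,2]$ is an atom of $\mu$, so monotonicity gives $\sup_{[1,2]}|\hat f|\to0$ in probability. With probability tending to one, a small constant of either sign can then be added to the fitted values. Since $\mathbf 1'\mathbf W=(1+K^2)\mathbf 1'$, the corresponding first-order condition is

$$\sum_ip_i\bar e_i=\sum_ip_i\bar f_i,\qquad p_i=\frac{K_i+K_i^3}{\sum_l(K_l+K_l^3)},$$

where $\bar e_i$ and $\bar f_i$ are the averages of $N_i-\Lambda_0$ and $\hat f$ over the visits of subject $i$. Hence $\sum p_i\bar e_i\to0$ in probability.

Now $\Pr(K^3>x)\asymp x^{-5/6}$. The sum and the maximum of the $K_i^3$ are therefore both of exact order $n^{6/5}$ in probability, and $1/\max p_i=O_p(1)$. Given the $K_i$, the $\bar e_i$ are independent and centered, with variances at least one and uniformly bounded fourth moments. By the Paley–Zygmund inequality, the conditional probability that $|\sum p_i\bar e_i|\ge\max p_i/2$ is bounded away from zero. This is a contradiction, so the estimator is not consistent even in probability.

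### 5.2. Condition III cannot be dropped from Theorem 2

Let $N(t)=1(V\le t)+1(V+1\le t)$, with $V$ uniform on $(0,1)$ and $\tau=2$. Let $K=2$, let $T_1$ be uniform on $(0,1/2)$, and put $T_2=T_1+1$. Take $w_{11}=w_{22}=1$ and $w_{12}=-\rho$, with $|\rho|<1$. Then $N(T_2)=1+N(T_1)$, and

$$x'\mathbf Wx=\tfrac12(1-\rho)(x_1+x_2)^2+\tfrac12(1+\rho)(x_1-x_2)^2 .$$

Let $F_n$ be the isotonic regression of $N(T_1)$ on $T_1$; its values lie in $[0,1]$. The feasible choice $\Lambda(T_1)=F_n(T_1)$, $\Lambda(T_2)=1+F_n(T_1)$ minimizes the contributions of both terms. Hence $\hat\Lambda_n$ does not depend on $\rho$. However, $\Theta(w)$ is a positive multiple of $(1-\rho)^{4/3}$. Thus (2.3), which holds for $\rho=0$, fails for every $\rho\ne0$.

## 6. Final Remarks

Under Conditions I–III, the first-order error of the estimator depends on the weight only through $b/a^2$. Inverse covariance weights, regularized when necessary, minimize this ratio or approach its infimum.

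Several questions remain. The limits in Theorems 2 and 4 are in probability, and we have not proved almost sure convergence or a distributional limit for the centered error. When $\iota=\infty$, the weight $\Sigma^{-1}$ violates Condition II and its rate is not determined here. Finally, we have not considered visit times that depend on the response.

## Appendix. Some Technical Details

### A. Proof of Theorems 1 and 2

Conditions I and II are assumed throughout. The letter $C$ denotes constants that may change from line to line. The known results (K1)–(K6) are stated in Appendix D.

We first change the time scale. Let $U_j=G(T_j-)+\zeta_j\,\mu(\{T_j\})$, where the $\zeta_j$ are uniform on $(0,1)$ and independent of each other and of everything else. Then $\mathrm E\sum_j\delta_{U_j}$ is Lebesgue measure on $(0,m)$. Almost surely, $Q(U_j)=T_j$ and $U_1<\dots<U_K$.

We regard a function $f$ on $[0,\tau]$ as the function $f\circ Q$ on $(0,m)$, and write $\|f\|$ for its $L_2$ norm. Thus $d(\Lambda,\Lambda_0)=\|\Lambda-\Lambda_0\|$. For any $f$ on $(0,m)$, $\mathbf f$ is the vector of the $f(U_j)$. The symbol $\langle V_j\rangle$ now denotes the Lebesgue density of $\mathrm E\sum_jV_j1(U_j\in\cdot)$, which agrees with the earlier definition composed with $Q$. For vectors $|\cdot|$ is the Euclidean norm, and for matrices $\|\cdot\|$ is the operator norm.

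Put

$$N^*=1+N(\tau)+\Lambda_0(\tau),\qquad r=K^{1/2}\omega,\qquad \Gamma=K\omega N^*,\qquad L=\log n .$$

By independence, $\langle\Gamma^2\rangle\le C$. Since $1\le\langle\kappa\rangle\langle1/\kappa\rangle$, we have $a\ge\langle\kappa\rangle\ge c_0$ for some $c_0>0$. Also $\|\mathbf R\|\le\omega$, $\sum_l|w_{jl}|\le r$ and $\sum_j|\xi_j|\le\Gamma$.

Call $V=(V_j)$ a *mark* if $|V_j|\le rN^*$. Examples are $\kappa$, $\omega$, $r$, $w_{jj}$ and $\xi_j$. For an interval $I$ of length $|I|$, let

$$S_n(V;I)=\mathbb P_n\sum_jV_j1(U_j\in I),\qquad\text{so that}\qquad \mathrm ES_n(V;I)=\int_I\langle V_j\rangle .$$

**Lemma 1.** *For a mark $V$, a point $u\in[0,m]$ and $\ell,y>0$,*

$$\Pr\Big\{\sup_I\frac{|S_n(V;I)-\mathrm ES_n(V;I)|}{|I|}>y\Big\}\le\frac{C}{n\ell y^2},$$

*where $I$ ranges over the subintervals of $(0,m)$ with endpoint $u$ and length at least $\ell$.*

*Proof.* Consider the subintervals $I$ of an interval $I_0$ that have endpoint $u$ and lie on one side of it. Splitting $V_j$ into positive and negative parts puts the functions $\sum_jV_j1(U_j\in I)$ in the form required by (K1). Their envelope $F=rN^*\sum_j1(U_j\in I_0)$ satisfies $F^2\le\Gamma^2\sum_j1(U_j\in I_0)$. Hence

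$$\mathrm E\sup_I|S_n(V;I)-\mathrm ES_n(V;I)|^2\le\frac Cn\int_{I_0}\langle\Gamma^2\rangle\le\frac{C|I_0|}n.\tag{A.1}$$

Apply Markov's inequality to the intervals with lengths in $[2^k\ell,2^{k+1}\ell)$, and sum over $k\ge0$. ∎

The next three lemmas compare empirical and population norms. In them, the $O_p$ and $o_p$ terms do not depend on the functions involved. Let $U^*$ be the largest $U_j$ in the sample.

**Lemma 2.** *Let $V$ be a nonnegative mark. For all nonnegative nondecreasing $\vartheta$ on $(0,m)$,*

$$\mathbb P_n\sum_jV_j\vartheta(U_j)\le O_p(1)\int\vartheta .$$

*If $\vartheta$ is also constant on $[U^*,m)$, then $\int\vartheta\le O_p(1)\,\mathbb P_n\kappa\sum_j\vartheta(U_j)$.*

*Proof.* By integrating over level sets, it suffices to treat $\vartheta=1_I$, where $I$ has right endpoint $m$. For the second claim, $I$ contains $U^*$.

With probability at least $1-\eta$, no observation exceeds $m-\eta/n$. For $|I|\ge\eta/n$, Lemma 1 gives $S_n(V;I)\le(C+y)|I|$ outside an event of probability $C/(\eta y^2)$. Choosing $\eta$ small and then $y$ large proves the first claim.

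Outside an event of probability $C/H$, Lemma 1 gives $S_n(\kappa;I)\ge c_0|I|/2$ for all $|I|\ge H/n$. In particular $U^*\ge m-H/n$. For shorter intervals containing $U^*$, we have $|I|/S_n(\kappa;I)\le H/\kappa^*$, where $\kappa^*$ belongs to the subject observed at $U^*$. Finally, $1/\kappa^*\le n\mathbb P_n\kappa^{-1}\sum_j1(U_j\ge m-H/n)$, and the right side has mean at most $CH$. ∎

The first step of the next proof uses matrix concentration in the manner of Cohen, Davenport and Leviatan (2013).

**Lemma 3.** *Let $\mathbf M$ be a symmetric matrix depending on $(K,\mathbf T)$, with $\|\mathbf M\|\le\omega$. For all $f,g$ on $(0,m)$ with total variation at most $2L$,*

$$|(\mathbb P_n-P)\mathbf f'\mathbf M\mathbf g|\le o_p(1)\,(\|f\|+n^{-1/3})(\|g\|+n^{-1/3}).$$

*Proof.* Divide $(0,m)$ into $J=\lceil n^{2/3}L^3\rceil$ cells of equal length. Let $\Pi$ be the $K\times J$ matrix that indicates the cell of each $U_j$, and put $X=(J/m)\Pi'\mathbf M\Pi$. For $f$ and $g$ constant on cells,

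$$|(\mathbb P_n-P)\mathbf f'\mathbf M\mathbf g|\le\|(\mathbb P_n-P)X\|\,\|f\|\,\|g\|.\tag{A.2}$$

The matrix $\Pi'\Pi$ is diagonal and holds the cell counts. Hence $\|X\|\le(J/m)K\omega$ and $X^2\preceq(J/m)^2K\omega^2\,\Pi'\Pi$, so that $\|PX^2\|\le CJ$.

Replace $X$ by $X1(K\omega\le n^{1/p})$. With probability tending to one this changes no term of the sample, since $\mathrm E(K\omega)^p<\infty$. It changes $PX$ in norm by at most $\operatorname{ess\,sup}\langle\omega1(K\omega>n^{1/p})\rangle\le Cn^{-1/p}$. For fixed $y>0$, (K3) bounds the probability of a deviation exceeding $y$ by $2J\exp(-c_yn^{1/3-1/p}L^{-3})$, with $c_y>0$. Thus $\|(\mathbb P_n-P)X\|=o_p(1)$. The same holds with $\omega I$ in place of $\mathbf M$.

For general $f$, write $f=f_0+f_1$, where $f_0$ equals on each cell the value of $f$ at its midpoint. Then $|f_1|\le f_2$, where $f_2$ equals on each cell the oscillation of $f$ there, and

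$$\|f_2\|\le2L(m/J)^{1/2}=o(n^{-1/3}).$$

Decompose $g$ likewise. The term with $f_0$ and $g_0$ is covered by (A.2). By the Cauchy–Schwarz inequality and (A.2) for $\omega I$,

$$|\mathbb P_n\mathbf f_1'\mathbf M\mathbf g_0|\le(\mathbb P_n\omega|\mathbf f_2|^2)^{1/2}(\mathbb P_n\omega|\mathbf g_0|^2)^{1/2}\le O_p(1)\|f_2\|\,\|g_0\|.$$

The other terms, and their counterparts under $P$, are bounded in the same way. Since $\|g_0\|\le\|g\|+\|g_2\|$, and likewise for $f$, the result follows. ∎

**Lemma 4.** *For all $f=\Lambda_1-\Lambda_2$ with $\Lambda_1\in\mathcal F_n$, $\Lambda_2\in\mathcal F$ and $\Lambda_2(\tau)\le L/2$,*

$$\|f\|^2\le O_p(1)\,\mathbb P_n\kappa|\mathbf f|^2+o_p(n^{-2/3}),\qquad \mathbb P_n\omega|\mathbf f|^2\le O_p(1)\|f\|^2+o_p(n^{-2/3}).$$

*Proof.* Write $f=f_1+f_2$, with $f_1=\min(\Lambda_1,L)-\Lambda_2$ and $f_2=(\Lambda_1-L)_+$. Since $f_1f_2\ge0$, we have $f_1^2+f_2^2\le f^2\le2(f_1^2+f_2^2)$. It therefore suffices to treat the two parts separately. For $f_1$, use Lemma 3 with $\mathbf M=\kappa I$ and $\mathbf M=\omega I$, together with $c_0\le\langle\kappa\rangle\le\langle\omega\rangle\le C$. For $f_2$, use Lemma 2 with $\vartheta=f_2^2$. ∎

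We turn to the diagonal estimator, and write $g_n=n^{1/3}\tilde f$.

**Lemma 5.** *We have $\tilde\Lambda_n(\tau)=O_p(1)$ and, for every $\eta>0$,*

$$\lim_{x\to\infty}\limsup_{n\to\infty}\Pr\{\|(|g_n|-x)_+\|>\eta\}=0 .$$

*Proof.* By (K4), $\tilde\Lambda_n(\tau)\le\Lambda_0(\tau)+\sup_IS_n(|\xi|;I)/S_n(\kappa;I)$, where $I$ has right endpoint $m$ and contains $U^*$. This is $O_p(1)$ by Lemma 2.

We claim that if $0<u-\ell<u+\ell<m$ and $\varphi(u+\ell)-\varphi(u-\ell)\le y/2$, then

$$\Pr\{|\tilde f(u)|>y\}\le\frac{C(1+y^{-2})}{n\ell}.\tag{A.3}$$

Put $t=Q(u)$ and $t_\pm=Q(u\pm\ell)$. Consider the time intervals $[t',t_+]$ with $t'\le t$, and $[t_-,t']$ with $t'\ge t$. Their preimages under $Q$ form two families of intervals $I$. Each family has a fixed endpoint, and all lengths are at least $\ell$.

By Lemma 1, outside an event with the probability in (A.3), all these intervals satisfy $S_n(w_{jj};I)\ge c_0|I|/2$ and $|S_n(\xi;I)|\le c_0y|I|/4$. The weighted average of the $Y_j$ is then at most $\varphi(u)+y$ on each interval of the first family. It is at least $\varphi(u)-y$ on each interval of the second. Also $[t_-,t]$ contains an observed time. The max–min formula (K4), at the last observed time not exceeding $t$, and the fact that $\varphi\ge0$ give $|\tilde f(u)|\le y$. This proves (A.3).

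Divide $(0,m)$ into $M\le1+2\Lambda_0(\tau)/y$ intervals, on each of which $\varphi$ varies by at most $y/2$. Let their lengths be $m_k$, and put $\theta=C(1+y^{-2})/n$. Apply (A.3) with $\ell$ increasing to the distance from $u$ to the boundary of its interval. Using $\min(1,z)\le z^{3/4}$ and Hölder's inequality,

$$\int_0^m\Pr\{|\tilde f(u)|>y\}\,du\le8\theta^{3/4}\sum_km_k^{1/4}\le8(M\theta)^{3/4}m^{1/4}\le C\Big(\frac{1+y^{-3}}n\Big)^{3/4}.$$

For $y=zn^{-1/3}$ the bound is at most $C(z^{-9/4}+n^{-3/4})$. Multiplying by $2z$ and integrating over $x\le z\le n^{1/3}L$ gives

$$\mathrm E\big\|\{\min(|g_n|,n^{1/3}L)-x\}_+\big\|^2\le Cx^{-1/4}+Cn^{-1/12}L^2 .$$

By the first assertion, $\sup|g_n|\le n^{1/3}L$ with probability tending to one. ∎

The proof of the next lemma follows the switching argument of Groeneboom (1985) and the argmin method of Kim and Pollard (1990). Lebesgue differentiation takes the place of smoothness assumptions.

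**Lemma 6.** *For almost every $(u,u')$, the pair $(g_n(u),g_n(u'))$ converges in distribution to $(\sigma(u)Z,\sigma(u')Z')$, where $Z'$ is an independent copy of $Z$.*

*Proof.* If $\varphi'(u)=0$, use (A.3) with $\ell=Hn^{-1/3}$ and $y=xn^{-1/3}$. This gives $\limsup\Pr\{|g_n(u)|>x\}\le C/(Hx^2)$ for all $H,x>0$, so $g_n(u)\to0$ in probability. From now on let $0<\varphi'(u)<\infty$, which implies $\varphi(u)>0$.

*Step 1: switching.* Let $\mathcal G=G([0,\tau])\cup\{0\}$. The function $\varphi$ is constant between $v$ and $G(Q(v))\ge v$. Since $\varphi'(u)>0$, it follows that $G(Q(u))=u$ and that $G(Q(v))-v=o(|v-u|)$ as $v\to u$. Hence the sets $n^{1/3}(\mathcal G-u)$ become dense in every bounded interval.

Fix $x\ne0$, and put $t=Q(u)$ and $y_n=\varphi(u)+xn^{-1/3}$, which is positive for large $n$. Define

$$\Psi_n(c)=\mathbb P_n\sum_j\big[\xi_j+w_{jj}\{\varphi(U_j)-y_n\}\big]1(U_j\le c).$$

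For $c\in\mathcal G$, the condition $U_j\le c$ selects an initial segment of the observed times. By (K4), the segment $A$ on which $\tilde\Lambda_n\le y_n$ minimizes $\Psi_n$.

If $\tilde\Lambda_n(t)>y_n$, let $c_n=G(\max A)$, or $c_n=0$ if $A$ is empty; then $c_n\le u$. Otherwise let $c_n=G(\max(A\cup\{t\}))\ge u$. In both cases $c_n$ minimizes $\Psi_n$ over $\mathcal G$. With $z_n=n^{1/3}(c_n-u)$,

$$\{z_n>0\}\subset\{g_n(u)\le x\}\subset\{z_n\ge0\}.\tag{A.4}$$

*Step 2: tightness.* Take $H_0$ with $\varphi'(u)H_0>|x|+2$. For large $n$, choose $u_1\in\mathcal G$ with $H_0\le n^{1/3}(u_1-u)\le2H_0$. Then $\varphi-y_n\ge n^{-1/3}$ on $[u_1,m)$. If $z_n>H+2H_0$, the interval $I=(u_1,c_n]$ has length at least $Hn^{-1/3}$, and

$$0\ge\Psi_n(c_n)-\Psi_n(u_1)\ge S_n(\xi;I)+n^{-1/3}S_n(w_{jj};I).$$

By Lemma 1 this has probability at most $C/H$. The left side is handled symmetrically, so $z_n=O_p(1)$.

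*Step 3: the local process.* We show that, for almost every such $u$ and every $H$,

$$\mathbb M_n(z)=n^{2/3}\{\Psi_n(u+zn^{-1/3})-\Psi_n(u)\}\ \Rightarrow\ b(u)^{1/2}\mathbb B(z)+a(u)\Big\{\frac{\varphi'(u)z^2}2-xz\Big\}\tag{A.5}$$

in $\ell^\infty[-H,H]$. Let $\gamma$ be the smallest gap between the $U_j$ of a subject, with $\gamma=\infty$ if $K\le1$. Put $\rho_k=\langle\Gamma^21(\Gamma>k\text{ or }\gamma<1/k)\rangle$. These bounded functions decrease to zero almost everywhere. Take $u$ to be a Lebesgue point of $a$, $b$ and every $\rho_k$, with $\rho_k(u)\to0$. Put $I_n=[u-Hn^{-1/3},u+Hn^{-1/3}]$.

The part of $\mathbb M_n$ involving $w_{jj}$ has mean $n^{2/3}\int_u^{u+zn^{-1/3}}a\,(\varphi-y_n)$, which converges uniformly to the drift in (A.5). Since $|\varphi-y_n|=O(n^{-1/3})$ on $I_n$, (A.1) shows that its fluctuation is uniformly $O_p(n^{-1/3})$.

The remaining part is $n^{1/2}\mathbb P_n\phi_{n,z}$, where

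$$\phi_{n,z}=n^{1/6}\sum_j\xi_j\{1(U_j\le u+zn^{-1/3})-1(U_j\le u)\}$$

has mean zero. We check the conditions of (K2). The envelope $F_n=n^{1/6}\sum_j|\xi_j|1(U_j\in I_n)$ satisfies $F_n\le n^{1/6}\Gamma$ and $F_n^2\le n^{1/3}\Gamma^2\sum_j1(U_j\in I_n)$. Hence $\mathrm EF_n^2=O(1)$ and, for all $k$ and $\eta>0$,

$$\limsup_n\mathrm EF_n^21(F_n>\eta n^{1/2})\le2H\rho_k(u).$$

The argument that bounds $\mathrm EF_n^2$ also gives $\mathrm E(\phi_{n,z}-\phi_{n,z'})^2\le C|z-z'|$.

In $\mathrm E\phi_{n,z}\phi_{n,z'}$, the terms with $j=l$ converge to the covariance of $b(u)^{1/2}\mathbb B$, because $\langle\xi_j^2\rangle=b$. Terms with $j\ne l$ require two visits in $I_n$, and hence $\gamma<1/k$ for large $n$. Their total is asymptotically at most $2H\rho_k(u)$. Letting $k\to\infty$ proves (A.5).

*Step 4: conclusion.* The measure $\nu=\mathrm E\sum_{j\ne l}|\xi_j\xi_l|\,\delta_{(U_j,U_l)}$ is finite. By differentiation of measures, for almost every $(u,u')$ the corresponding windows satisfy $\nu(I_n\times I_n')=O(n^{-2/3})$ for every $H$. The covariances between the two noise processes are then $O(n^{-1/3})$. So (A.5) holds jointly at $u$ and $u'$, with independent Brownian motions.

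The tight sequence $z_n$ minimizes $\mathbb M_n$ over sets that become dense, and the limit process is continuous. In any joint subsequential limit, the limit of $z_n$ therefore minimizes the limit process over the real line. By (K5) this minimizer is unique and is distributed as $\{x+\sigma(u)Z\}/\varphi'(u)$. The same argument applies jointly at $u$ and $u'$. The lemma now follows from (A.4) and the symmetry of $Z$. ∎

**Lemma 7.** *Let $\psi$ be as in Theorem 2, and let $\hat g_n$ be random functions with $\|\hat g_n-g_n\|=o_p(1)$. Then $\int_0^m\psi(\hat g_n)\to\int_0^m\mathrm E\psi(\sigma(u)Z)\,du$ in probability. In particular, $\|g_n\|^2\to\Theta(w)$ in probability.*

*Proof.* First let $\psi$ have compact support. By Lemma 6 and dominated convergence, the mean of $\int\psi(g_n)$ tends to the stated limit and its variance tends to zero. Uniform continuity allows us to replace $g_n$ by $\hat g_n$.

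For each $x\ge1$, a general $\psi(y)$ is the sum of such a function and a remainder bounded by $C(|y|-x)_+^2$, with $C$ independent of $x$. We have

$$\|(|\hat g_n|-x)_+\|\le\|(|g_n|-x)_+\|+\|\hat g_n-g_n\|.$$

By Lemma 5 and $\int\sigma^2<\infty$, the remainder is negligible on both sides as $x\to\infty$. ∎

**Proof of Theorem 1.** We may work on the event that $\tilde\Lambda_n(\tau)$ and $\Lambda_0(\tau)$ are at most $L/2$, whose probability tends to one. Lemma 4 then applies to $h$, $\hat f$ and $\tilde f$. Since $\mathbf W\succeq\kappa I$ and $\mathbf D\succeq\kappa I$, (3.1) gives

$$\mathbb P_n\kappa|\mathbf h|^2\le(\mathbb P_n\omega|\mathbf h|^2)^{1/2}(\mathbb P_n\omega|\mathbf f|^2)^{1/2}$$

for both $f=\tilde f$ and $f=\hat f$. By Lemma 4,

$$\|h\|^2\le O_p(1)\{\|h\|+o_p(n^{-1/3})\}\{\|f\|+o_p(n^{-1/3})\}+o_p(n^{-2/3}).$$

Hence $\|h\|\le O_p(1)\|f\|+o_p(n^{-1/3})$ for both choices of $f$, and so

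$$\|\hat f\|\le O_p(1)\|\tilde f\|+o_p(n^{-1/3}),\qquad\|\tilde f\|\le O_p(1)\|\hat f\|+o_p(n^{-1/3}).$$

All three assertions follow, since $n^{2/3}\|\tilde f\|^2\to\Theta(w)$ by Lemma 7. ∎

**Proof of Theorem 2.** By Lemma 7 it suffices to show that $\|h\|=o_p(n^{-1/3})$. If $\mathbf W$ is diagonal, $h=0$. In general we know that $\|h\|=O_p(n^{-1/3})$. By (3.1) and Lemma 4, it remains to prove that

$$\mathbb P_n\mathbf h'\mathbf R\tilde{\mathbf f}=o_p(n^{-2/3}).\tag{A.6}$$

Work on the same event as before. Write $h=h_1+h_2$, with $h_1=\min(\hat\Lambda_n,L)-\tilde\Lambda_n$ and $h_2=(\hat\Lambda_n-L)_+$. Where $h_2>0$ we have $h\ge h_2$ and $h\ge L/2$, so $\int h_2\le2\|h\|^2/L$. Lemmas 2 and 5 give

$$|\mathbb P_n\mathbf h_2'\mathbf R\tilde{\mathbf f}|\le\sup|\tilde f|\ \mathbb P_n\,r\sum_jh_2(U_j)\le O_p(1)\|h\|^2/L=o_p(n^{-2/3}).$$

Since $\|h_1\|\le\|h\|$, Lemma 3 gives $\mathbb P_n\mathbf h_1'\mathbf R\tilde{\mathbf f}=P\mathbf h_1'\mathbf R\tilde{\mathbf f}+o_p(n^{-2/3})$.

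We now use Condition III. Let $\lambda_t$ be the law of $U_j$ given $T_j=t$. For a Lebesgue null set $B\subset(0,m)^2$,

$$\iint(\lambda_s\otimes\lambda_t)(B)\,d\mu(s)\,d\mu(t)=0 .$$

The integrand therefore vanishes $\mu_2$-almost everywhere, and almost surely no pair $(U_j,U_l)$ with $j\ne l$ falls in $B$.

Hence the signed measure $\mathrm E\sum_{j\ne l}w_{jl}\,\delta_{(U_j,U_l)}$ has a symmetric density $\pi(u,v)$, and $\int|\pi(u,v)|\,dv\le\langle r\rangle(u)\le C$ almost everywhere. By Schur's test, $(\mathcal Rg)(u)=\int\pi(u,v)g(v)\,dv$ defines a bounded operator on $L_2(0,m)$. Moreover,

$$|P\mathbf h_1'\mathbf R\tilde{\mathbf f}|=\Big|\int h_1\,\mathcal R\tilde f\Big|\le n^{-1/3}\|h\|\,\|\mathcal Rg_n\|.$$

Let $g_{n,x}$ be $g_n$ clipped to $[-x,x]$. By Lemma 6 and the symmetry of $Z$, $\mathrm E\{g_{n,x}(v)g_{n,x}(v')\}\to0$ for almost every $(v,v')$. Dominated convergence gives

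$$\mathrm E\|\mathcal Rg_{n,x}\|^2=\iiint\pi(u,v)\pi(u,v')\,\mathrm E\{g_{n,x}(v)g_{n,x}(v')\}\,dv\,dv'\,du\to0 .$$

Also $\|\mathcal R(g_n-g_{n,x})\|\le C\|(|g_n|-x)_+\|$. Letting $x\to\infty$ and using Lemma 5 gives $\|\mathcal Rg_n\|=o_p(1)$. This proves (A.6). ∎

### B. Proof of Theorems 3 and 4

**Proof of Theorem 3.** In the definition of $q_j$, take $x$ to be the $j$th column of $\mathbf W$ divided by $w_{jj}$. This gives $(\mathbf W\Sigma\mathbf W)_{jj}\ge w_{jj}^2/q_j$. Where $\iota<\infty$, the Cauchy–Schwarz inequality yields

$$a^2\le\langle w_{jj}^2/q_j\rangle\langle q_j\rangle\le b\,\iota .$$

Thus $b/a^2\ge1/\iota$, which is trivial where $\iota=\infty$. Hence $\Theta(w)\ge\Theta^*$. For $\mathbf W=\Sigma^{-1}$ we have $a=b=\iota$, and equality holds.

Since $\|\Sigma\|\le K\,\mathrm EN(\tau)^2$, the upper clipping is inactive for small $\delta$. The matrix $\mathbf W_\delta$ of $w_\delta$ then satisfies $\mathbf W_\delta\Sigma\mathbf W_\delta\preceq\mathbf W_\delta$ and $\mathbf W_\delta\succeq(\Sigma+\delta I)^{-1}$. Therefore

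$$b/a^2\le1/a\le1/\iota_\delta,\qquad\text{where }\ \iota_\delta=\big\langle\{(\Sigma+\delta I)^{-1}\}_{jj}\big\rangle .$$

Now $\{(\Sigma+\delta I)^{-1}\}_{jj}=1/\min\{x'(\Sigma+\delta I)x:x_j=1\}$. This is at least $1/\{1+\mathrm EN(\tau)^2\}$ and increases to $q_j$ as $\delta\downarrow0$. Monotone convergence gives $\iota_\delta\uparrow\iota$, and dominated convergence gives $\limsup\Theta(w_\delta)\le\Theta^*$. ∎

**Lemma 8.** *Assume Conditions I and III. Let the nonrandom weights $w_n$ and $w$ satisfy Condition II with the same $\kappa$ and $\omega$, and suppose that $\mathbf W_n\to\mathbf W$ for almost every $(K,\mathbf T)$. Then (2.3) holds for $\hat\Lambda_n(\cdot\,;w_n)$, with limit $\Theta(w)$. This remains true along any sequence of sample sizes tending to infinity.*

*Proof.* The bounds in Lemmas 1–5, in Step 2 of Lemma 6, and in the proof of Theorem 1 depend on the weight only through $\kappa$ and $\omega$. They therefore remain valid. Two places need an addition. Put $\Delta_k=\sup_{n\ge k}\|\mathbf W_n-\mathbf W\|\le\omega$ and $\chi_k=\langle K^2\Delta_k^2\rangle$. The functions $\chi_k$ are bounded and decrease to zero almost everywhere.

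In Step 3 of Lemma 6, take $u$ to be also a Lebesgue point of every $\chi_k$, with $\chi_k(u)\to0$. Compare the versions of $\mathbb M_n$ built from $\mathbf W_n$ and from $\mathbf W$, for $n\ge k$. By (A.1) with $K\Delta_kN^*$ in place of $\Gamma$, the squared supremum of the difference of their noise parts has mean at most $Cn^{1/3}\int_{I_n}\chi_k$. Their drift parts differ by at most $Cn^{1/3}S_n(\Delta_k;I_n)$, whose mean is at most $C(n^{1/3}\int_{I_n}\chi_k)^{1/2}$. Letting $n\to\infty$ and then $k\to\infty$ shows that the difference is uniformly $o_p(1)$. Thus Lemmas 6 and 7 hold with the function $\sigma$ of $w$.

In the proof of Theorem 2, we must replace $\mathbf R_n$ by $\mathbf R$ under $P$. Since $\|\mathbf R_n-\mathbf R\|\le2\Delta_n$,

$$|P\mathbf h_1'(\mathbf R_n-\mathbf R)\tilde{\mathbf f}|\le Cn^{-1/3}\|h\|\Big(\int\langle\Delta_n\rangle g_n^2\Big)^{1/2}.$$

The integral is at most $2x^2\int\langle\Delta_n\rangle+C\|(|g_n|-x)_+\|^2$ for every $x$. It is $o_p(1)$ by Lemma 5. ∎

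**Proof of Theorem 4.** We may take the $n_0$ preliminary subjects, with their auxiliary randomization, from a separate i.i.d. sequence. The law of the chosen visit is equivalent to $\mu$, and that of the chosen pair to $\mu_2$ restricted to $\{s<t\}$. By independence of $N$ and $(K,\mathbf T)$, the three regression functions are the required moments. The responses are integrable by Condition I.

By (K6), $\hat\Sigma\to\Sigma$ in probability, jointly over the preliminary sequence and a new $(K,\mathbf T)$. Every subsequence has a further subsequence along which this convergence is almost sure. Clipping and inversion are continuous. By Fubini's theorem, for almost every preliminary sequence, $\hat w_\delta$ satisfies the assumptions of Lemma 8 along that subsequence, with $w=w_\delta$, $\kappa=\delta/K$ and $\omega=1/\delta$. Apply the lemma conditionally, integrate, and use $(n-n_0)/n\to1$. ∎

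### C. Proof of Proposition 1

Let $\kappa$ be the smallest eigenvalue of $\mathbf W$, and put $S=\sum|w_{jl}|$. The first-order condition for (2.1), tested at $\Lambda=0$, is $\mathbb P_n\hat{\boldsymbol\Lambda}_n'\mathbf W\hat{\boldsymbol\Lambda}_n\le\mathbb P_n\hat{\boldsymbol\Lambda}_n'\mathbf W\mathbf N$. Hence

$$\hat\Lambda_n(\tau)^2\,\mathbb P_n\{\kappa1(T_K=\tau)\}\le\hat\Lambda_n(\tau)\,\mathbb P_n\{SN(\tau)\}.$$

By the strong law, $\hat\Lambda_n(\tau)$ is almost surely bounded. Testing at $\Lambda_0$ gives

$$P\hat{\mathbf f}'\mathbf W\hat{\mathbf f}\le(P-\mathbb P_n)\hat{\mathbf f}'\mathbf W\hat{\mathbf f}+\mathbb P_n\hat{\mathbf f}'\boldsymbol\xi .$$

The function $\hat f$ is a signed mixture of indicators of upper half-lines, with total mass at most $\hat\Lambda_n(\tau)+\Lambda_0(\tau)$. The classes

$$\sum_{j,l}w_{jl}1(T_j\in I,\,T_l\in I')\qquad\text{and}\qquad\sum_j\xi_j1(T_j\in I),$$

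indexed by half-lines $I$ and $I'$, have finite $L_1$ bracketing numbers. This follows by splitting the integrable coefficients into positive and negative parts. Both classes therefore obey the uniform strong law, and the functions in the second have mean zero.

It follows that $\int\langle\kappa\rangle\hat f^2\,d\mu\le P\hat{\mathbf f}'\mathbf W\hat{\mathbf f}\to0$ almost surely. Since $\langle\kappa\rangle>0$ almost everywhere and $\hat f$ is bounded, $d(\hat\Lambda_n,\Lambda_0)\to0$ almost surely. ∎

### D. Some known results

**(K1)** Consider a class of differences $\phi=\phi_1-\phi_2$, where each of $\phi_1$ and $\phi_2$ ranges over a pointwise totally ordered family with envelope $F$. Under the usual measurability conditions, which hold for the interval classes above,

$$\mathrm E\sup_\phi|(\mathbb P_n-P)\phi|^2\le C\,\mathrm EF^2/n$$

for a universal $C$. This is Theorem 2.14.1 of van der Vaart and Wellner (1996), since a totally ordered family is a VC-subgraph class of index two.

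**(K2)** Let $\{\phi_{n,z}:|z|\le H\}$ be classes as in (K1), with envelopes $F_n$. Suppose that $\mathrm EF_n^2=O(1)$, that $\mathrm EF_n^21(F_n>\eta n^{1/2})\to0$ for all $\eta>0$, that $\mathrm E(\phi_{n,z}-\phi_{n,z'})^2\le C|z-z'|$, and that the covariances converge. Then $n^{1/2}(\mathbb P_n-P)\phi_{n,z}$ converges weakly in $\ell^\infty[-H,H]$ to the centered Gaussian process with the limiting covariance (van der Vaart and Wellner (1996, Theorem 2.11.22)).

**(K3)** If $X_1,\dots,X_n$ are i.i.d. centered symmetric $J\times J$ matrices with $\|X_i\|\le B$ and $\|\mathrm EX_i^2\|\le v$, then (Tropp (2012, Theorem 1.4))

$$\Pr\Big\{\Big\|n^{-1}\sum_iX_i\Big\|\ge y\Big\}\le2J\exp\Big\{-\frac{ny^2}{2v+2By/3}\Big\}.$$

**(K4)** The weighted isotonic regression at an observed time $t$ equals $\max_{t'\le t}\min_{t''\ge t}\mathrm{Av}[t',t'']$, where $\mathrm{Av}$ is the weighted average of the responses in the interval. The solution constrained to be nonnegative is its positive part. The initial segment on which the regression is at most $y$ minimizes, over all initial segments, the weighted sum of the responses minus $y$. These are standard consequences of the convex minorant representation (Barlow, Bartholomew, Bremner and Brunk (1972, Chap. 1)).

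**(K5)** For $\alpha\ge0$ and $\beta>0$, the process $\alpha\mathbb B(z)+\beta(z-z_0)^2$ almost surely has a unique minimizer, distributed as $z_0+(\alpha/\beta)^{2/3}Z$. The variable $Z$ is symmetric and has a density and finite moments (Groeneboom (1989), Kim and Pollard (1990)).

**(K6)** For i.i.d. pairs $(X,Y)$ with $X$ Euclidean and $\mathrm E|Y|<\infty$, the $k$-nearest neighbor estimate of $\mathrm E(Y\mid X)$, with weights shared equally among ties, is consistent in $L_1$ if $k\to\infty$ and $k/n\to0$ (Stone (1977)).
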